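\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PDL}{\textsf{PDL}}
\newcommand{\CPDL}{\textsf{CPDL}}
\newcommand{\DCPDL}{\textsf{DCPDL}}
\newcommand{\SDPDL}{\textsf{SDPDL}}
\newcommand{\pN}{\mathsf{N}}
\newcommand{\pE}{\mathsf{E}}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\pW}{\mathsf{W}}
\newcommand{\pX}{\mathsf{X}}
\newcommand{\pD}{\mathsf{D}}
\newcommand{\pI}{\mathsf{I}}
\newcommand{\pJ}{\mathsf{J}}
\newcommand{\pU}{\mathsf{U}}
\newcommand{\comp}{\mathbin{;}}
\newcommand{\Fix}{\texttt{Fix}}
\newcommand{\Skip}{\texttt{skip}}

\begin{document}

\title[A trichotomy for program constructs]{A trichotomy for local first-order program constructs, up to agreement on finite structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

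\begin{abstract}
We classify the first-order definable constructs that can be added to propositional dynamic logic with converse. Constructs are assumed to be local (unaffected by disjoint unions), and are compared by their values on finite structures. A construct that agrees with no formula of the unary negation fragment makes validity $\Pi^1_1$-complete, whether or not atomic programs are deterministic. A construct that agrees with such a formula, but with no iteration-free expression of the original logic, makes validity $\Pi^1_1$-complete when atomic programs are deterministic. In every remaining case the construct agrees with one whose logic is known to be decidable. For strict deterministic propositional dynamic logic the proviso about finite structures is not needed: a first-order construct on partial functions that inspects only reachable states is either definable already, or makes validity $\Pi^1_1$-complete. In all of the hard cases, the finitely valid propositions are not recursively enumerable.
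\end{abstract}

\maketitle

\section{Introduction}
The boundary of decidability for propositional dynamic logic (\PDL) has been explored one construct at a time. Converse can be added safely, even when atomic programs are deterministic \cite{VW}. Intersection can be added when they are nondeterministic \cite{dan,GLL}, but Harel \cite{har} showed that it makes the deterministic logic $\Pi^1_1$-hard. Goldblatt and Jackson \cite{GJ} extended Harel's theorem to well structured programs, and traced it to a third kind of behaviour: a test for program equivalence gives $\Pi^1_1$-hardness with or without determinism. Nakamura \cite{nak} has since found undecidability in a small fragment of their logic. Description logic has related negative results, for agreement of role chains \cite{sch} and for counting along compound roles \cite{BS}.

Meanwhile the decidable side has kept growing. Figueira, Figueira and Pin \cite{FFP,FF} showed that arbitrary conjunctive queries can be used as program constructs in nondeterministic \PDL\ with converse (see also \cite{BBV}). This accommodates every construct defined in the \emph{unary negation fragment} of ten Cate and Segoufin \cite{tCS}, where only formulas with at most one free variable may be negated. It is natural to ask whether this process can go further, and whether program equivalence is an isolated obstacle or the typical one.

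In this article we show that the three examples above exhaust the possibilities, in the following sense. Take any first-order definable construct that is \emph{local}, meaning that its value is unaffected by disconnected parts of the model. Add it to \PDL\ with converse. Then exactly one of the following holds (Theorem \ref{main}).
\begin{enumerate}
\item Like converse, it agrees on finite structures with an iteration-free expression of the original logic.
\item Like intersection, it agrees on finite structures with a unary negation formula, but not with an expression as in (1). The deterministic logic is then $\Pi^1_1$-complete.
\item Like program equivalence, it agrees on finite structures with no unary negation formula. The deterministic and nondeterministic logics are then both $\Pi^1_1$-complete.
\end{enumerate}
So, measured by expressive power on finite models, the logic of \cite{FFP} is the greatest decidable extension by local first-order constructs, and the deterministic logic has no proper decidable extension of this kind. We also return to the setting of \cite{GJ}, strict deterministic \PDL\ without converse. There, every first-order construct that inspects only reachable states is either definable on all deterministic structures or leads to $\Pi^1_1$-completeness (Theorem \ref{strict}).

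Earlier characterisations of modal constructs start from an invariance hypothesis. This is so for van Benthem's safety theorem \cite{vB}, its finite version \cite{vBtCY}, and the modal Lindstr\"om theorems \cite{vBtCV}. Likewise, unary and guarded negation are characterised by suitable bisimulations, and over finite structures this was done for each fixed width in \cite{tCS,ott2}. Here invariance has to be deduced from the absence of a reduction from tiling. This yields invariance only under very special operations, which we call splittings, and most of the work lies in showing that these suffice (Theorem \ref{pres}). The plan of simplifying a first-order formula through successive layers of homomorphically equivalent structures comes from Rossman's proof of the finite homomorphism preservation theorem \cite{ros}. Our layers resemble the valuation constructions of \cite{HKN}. All the decidability results that we use are quoted from the literature.

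\section{Program constructions}
We write \CPDL\ for \PDL\ with composition, union, $^*$, query $\alpha?$ and converse $p^-$. The logic \DCPDL\ has the same syntax, but atomic programs denote partial functions (their converses need not). In \SDPDL, atomic programs are again partial functions, and programs are formed using only \Skip, \texttt{abort}, composition, \texttt{if-then-else} and \texttt{while-do}. Both \DCPDL\ and \SDPDL\ are decidable \cite{VW,HR}.

Let $\sigma$ be a finite signature of binary symbols $R$ and unary symbols $P$. An \emph{edge} of a $\sigma$-structure $A$ is a triple $(R,a,b)$ with $(a,b)\in R^A$. Distances, balls and cycles refer to the undirected multigraph of edges, so loops and parallel edges count as cycles.

A \emph{construct} is a first-order $\sigma$-formula $\varphi(x)$ or $\varphi(x,y)$, with equality allowed. We write $\varphi(A)$ for the set of tuples satisfying it in $A$. If $\mathsf L$ is one of our logics, then $\mathsf L(\varphi)$ has one further formation rule: $\varphi$ may be applied to programs $p_R$ and propositions $\alpha_P$, one for each symbol of $\sigma$. These arguments define a $\sigma$-structure on the set of states, the \emph{argument structure}, and $\varphi$ is evaluated there. The result is a proposition if $\varphi$ has one free variable, and a program if it has two. For example, the test $\Fix$ of \cite{GJ} is $\forall y\,(R(x,y)\to x=y)$, and program equivalence is $\forall y\,(R(x,y)\leftrightarrow R'(x,y))$.

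The \emph{test} of a construct $\varphi(x,y)$ is $\exists y\,(\varphi(x,y)\wedge P(y))$, where $P$ is new. It is expressible in $\mathsf L(\varphi)$ by a diamond. A construct $\varphi(x)$ is its own test.

A construct is \emph{local} if $\varphi(A\sqcup B)=\varphi(A)\cup\varphi(B)$ for all $A$ and $B$. The test of a local construct is local. As is well known (compare \cite{ott1}), the value of a local test at a point depends only on a ball of fixed radius around it. Indeed, the basic local sentences in its Gaifman normal form can all be given fixed truth values by adding one fixed disjoint summand.

A construct is \emph{modal} if it is defined by a \CPDL\ expression without $^*$. The \emph{unary negation formulas}, or \emph{UN formulas}, are built from atoms and equalities using $\wedge$, $\vee$, $\exists$ and negation of formulas with at most one free variable. Modal constructs are UN. The extension of \CPDL\ by all UN constructs translates directly into the unary negation fragment with parameter-free transitive closure, so it is decidable by \cite[Theorem 8.5]{FF}.

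We call a logic \emph{highly undecidable} if its validity problem is $\Pi^1_1$-complete and its finitely valid propositions are not recursively enumerable. Membership in $\Pi^1_1$ is automatic for our logics. A satisfiable proposition has a countable model by the L\"owenheim--Skolem theorem for $L_{\omega_1\omega}$, and the correctness of an interpretation of its finitely many subexpressions is an arithmetical condition.

\section{Tilings}
We use the same two facts as \cite[\S3]{GJ}. Tile sets are finite, and carry horizontal and vertical matching relations.
\begin{itemize}
\item It is $\Sigma^1_1$-complete to decide whether a tile set can tile $\omega\times\omega$ with a given tile $T_0$ at the origin and with tiles from a given ``neon'' subset occurring infinitely often on the diagonal.
\item The tile sets that tile some torus $\mathbb Z_n\times\mathbb Z_m$ are recursively inseparable from those that do not tile $\omega\times\omega$ \cite[Theorem 3.1.7]{BGG}.
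\end{itemize}

Write $p(x)$ for the set of outcomes of the program $p$ at the state $x$. A \emph{grid} in a logic consists of a proposition $\Gamma$ and programs $\pI,\pE,\pN$ with the following properties.
\begin{itemize}
\item[(G1)] If $\Gamma$ holds at a state $z$, there are nonempty sets of states $G_{i,j}$, for $i,j\in\omega$, such that $\pI(z)=G_{0,0}$ and each $x\in G_{i,j}$ has $\pI(x)=G_{i,j}$, $\pE(x)=G_{i+1,j}$ and $\pN(x)=G_{i,j+1}$.
\item[(G2)] Let $H$ be $\mathbb Z\times\mathbb Z$ or a torus. There is a deterministic model on a set $H\times K$, with $K$ finite, in which $\Gamma$ holds at a state over the origin, and in which $\pI,\pE,\pN$ add $(0,0),(1,0),(0,1)$ to the $H$-coordinate wherever they are defined.
\end{itemize}
The next lemma is the reduction of \cite{har,GJ} in a form that we can reuse.

\begin{lem}\label{grid}
If $\mathsf L(\varphi)$ has a grid, then it is highly undecidable.
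\end{lem}
\begin{proof}
For each tile $T_k$ take a new variable $t_k$ and put $\alpha_k=\langle\pI\rangle t_k$. This proposition is constant on each $G_{i,j}$. Let $\beta$ say that exactly one $\alpha_k$ holds, and that the tiles at all outcomes of $\pE$ and $\pN$ match $T_k$ horizontally and vertically, respectively. Put
\[
\rho=[\pN^*][\pE^*]\beta,\qquad
\rho'=\alpha_0\wedge[(\pN\comp\pE)^*]\langle(\pN\comp\pE)^*\rangle\bigvee_{T_k\text{ neon}}\alpha_k .
\]
In \SDPDL, read $[p^*]\alpha$ as $[\texttt{while}\ \alpha\ \texttt{do}\ p]\bot$. By (G1) and (G2), the proposition $\Gamma\wedge[\pI](\rho\wedge\rho')$ is satisfiable exactly when a tiling as in the first fact exists. Also, $\Gamma\wedge[\pI]\rho$ has a finite model if some torus can be tiled, and has no model if $\omega\times\omega$ cannot be tiled. So finite satisfiability is not recursive. It is recursively enumerable, so finite validity is not.
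\end{proof}

Two of our grids come from the following observation. Let $\pN,\pE,\pS,\pW$ be relations on a set, each with an outcome at every point, and suppose that the \emph{five words}
\begin{equation}\label{five}
\pN\comp\pS,\qquad \pS\comp\pN,\qquad \pE\comp\pW,\qquad \pW\comp\pE,\qquad \pN\comp\pE\comp\pS\comp\pW
\end{equation}
are contained in the identity. If $y,y'\in\pN(x)$, then $\pS(y)=\{x\}$ by the first word, so $y'=y$ by the second. Arguing symmetrically, $\pN$ and $\pE$ are bijections with inverses $\pS$ and $\pW$. By the last word they commute.

\section{Splitting}
All structures in this section are finite and nonempty. Let $F$ be a set of edges of $A$, let $m\ge1$, and write $[m]=\{1,\dots,m\}$. The \emph{splitting} $A[F,m]$ has universe $A\times[m]$, and its unary relations are inherited from $A$. An edge $(R,a,b)$ in $F$ gives an $R$-edge from $(a,i)$ to $(b,i)$ for each $i$. An edge $(R,a,b)$ outside $F$ gives an $R$-edge from $(a,i)$ to $(b,j)$ for all $i$ and $j$. A \emph{lift} of a tuple is a tuple that projects onto it.

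A formula $\varphi(\bar x)$ is \emph{stable} if $\varphi(A)$ is the projection of $\varphi(A[F,m])$ for all finite $A$, all $F$ and all $m$. For instance, $\Fix$ is not stable: split a single loop, with $F=\varnothing$.

\begin{thm}\label{pres}
A first-order formula is stable if and only if it agrees on finite structures with a UN formula.
\end{thm}

The projection and the sections $a\mapsto(a,i)$ are homomorphisms, and every point lies on a section. By a simultaneous induction, all these maps preserve UN formulas. So UN formulas are stable, and one with at most one free variable has the same value at a point as at its projection.

For the converse, we evaluate a stable formula in a structure obtained by many splittings, and translate the result back. This produces an equivalent formula that is simpler, and we repeat.

\medskip
\noindent{\bf Step 0.} Many splittings at once. Fix $s,m\ge1$. A \emph{wall} of $A$ is a set of at most $s$ edges, possibly empty. A \emph{label} is a function from the set of walls to $[m]$. The structure $\Delta A$ consists of all pairs $(a,g)$ with $a\in A$ and $g$ a label, and inherits its unary relations from $A$. It has an $R$-edge from $(a,g)$ to $(b,g')$ when $e=(R,a,b)$ is an edge and $g(C)=g'(C)$ for every wall $C$ not containing $e$.

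We can obtain $\Delta A$ by splitting once for each wall $C$, along the edges that do not lie over $C$. Hence, for stable $\varphi$, the set $\varphi(A)$ is the projection of $\varphi(\Delta A)$.

A set $V$ of edges \emph{links} the labels $g,g'$ if they agree on every wall disjoint from $V$. Supersets of linking sets are linking. If $V$ links $g,g'$ and $V'$ links $g',g''$, then $V\cup V'$ links $g,g''$.

A \emph{unary condition} is a UN formula with at most one free variable. A \emph{query} is a formula $\exists\bar z\,\eta$, where $\eta$ is a conjunction of binary atoms, equalities and unary conditions. Every UN formula is equivalent to a disjunction of queries. The \emph{graph} of the query has the variables as vertices, joined by the binary atoms and equalities. An assignment satisfying $\eta$ in $A$ sends each binary atom to an edge, its \emph{image}. The image of a path is the set of images of its binary atoms.

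Suppose that such an assignment is given, and that labels are prescribed for some of the variables. Then:
\begin{itemize}
\item[($*$)] the assignment has a lift with the prescribed labels that satisfies $\eta$ in $\Delta A$ if and only if, for each simple path between two prescribed variables, the image of the path links their labels.
\end{itemize}
To see this, treat each wall $C$ separately. The only requirement is that the value at $C$ be constant on each component of the graph left after deleting the atoms whose images lie in $C$.

\medskip
\noindent{\bf Step 1.} Describing tuples of $\Delta A$ inside $A$. For a tuple $\bar c$ in $A$, let $V|\bar c$ consist of the edges in $V$ that lie \emph{within} $\bar c$, that is, have both ends in $\bar c$. Let $\bar u=((a_1,g_1),\dots,(a_k,g_k))$. An \emph{$r$-support} of $\bar u$ is a tuple $\bar c$ containing every $a_i$, such that whenever $|V|\le r$ and $V$ links $g_i,g_j$, so does $V|\bar c$.

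There is always an $r$-support whose length is bounded in terms of $k,r,s$. Indeed, $V$ links $g_i,g_j$ exactly when it meets every wall on which they differ. Branching over the edges of a wall not yet met shows that there are at most $s^r$ minimal such sets of size at most $r$. It suffices to include the ends of their edges.

The \emph{$r$-table} of $(\bar u,\bar c)$ records the following, in terms of positions in $\bar c$: the atoms and equalities true of $\bar c$; the entries equal to each $a_i$; and, for each $i,j$, the sets of at most $r$ edges within $\bar c$ that link $g_i,g_j$. For tuples of given lengths there are finitely many tables.

\begin{lem}\label{ext}
Let $\bar u$ in $\Delta A$ and $\bar v$ in $\Delta B$ have length $k<m$, and have $2r$-supports $\bar c$ and $\bar d$ with the same $2r$-table. If $\bar c$ is an $r$-support of $\bar uu$, then there is $v$ such that $\bar d$ is an $r$-support of $\bar vv$ with the same $r$-table.
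\end{lem}
\begin{proof}
Let $\iota\colon\bar c\mapsto\bar d$ be the partial isomorphism, let $g_i$ and $h_i$ be the labels of $\bar u$ and $\bar v$, and let $u=(a,g)$. Let $\mathcal V_i$ consist of the sets of at most $r$ edges within $\bar c$ that link $g,g_i$.

We define a label $h$ on the walls $C$ of $B$. If $C$ is disjoint from $\iota V$ for some $i$ and some $V\in\mathcal V_i$, put $h(C)=h_i(C)$. This is consistent: if $V\in\mathcal V_i$ and $V'\in\mathcal V_j$, then $V\cup V'$ links $g_i,g_j$, so $\iota(V\cup V')$ links $h_i,h_j$. On any other wall, let $h(C)$ differ from all the $h_i(C)$. Put $v=(\iota a,h)$.

By construction, $\iota V$ links $h,h_i$ for each $V\in\mathcal V_i$. Conversely, let $Z$ be a set of at most $r$ edges that links $h,h_i$, and put $V=\iota^{-1}(Z|\bar d)$. Both claims of the lemma follow once we show that $V\in\mathcal V_i$. If not, then $g(C)\ne g_i(C)$ for some wall $C$ of $A$ disjoint from $V$.

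Suppose that $C$ is disjoint from some $V'\in\mathcal V_j$. Then $g_j(C)=g(C)\ne g_i(C)$, so $V\cup V'$ does not link $g_i,g_j$. But $Z\cup\iota V'$ links $h_i,h_j$, and hence so does its restriction $\iota(V\cup V')$ to $\bar d$. This contradicts equality of the tables.

Otherwise $C$ meets every member of every $\mathcal V_j$. Then $C'=\iota(C|\bar c)$ is a wall of $B$ meeting all their images, so $h(C')\ne h_i(C')$. As $C'$ is disjoint from $Z$, this is again a contradiction.
\end{proof}

\noindent{\bf Step 2.} Translating quantifiers. A \emph{translation of radius $r$} of a formula $\theta(\bar x)$ assigns to each $r$-table $\tau$ a formula $\theta^\tau$ such that
\[
\Delta A\models\theta(\bar u)\iff A\models\theta^\tau(\bar c)
\]
whenever $\bar c$ is an $r$-support of $\bar u$ with table $\tau$. We also use $\bar c$ for the variables of $\theta^\tau$. The radius can always be increased, and translations of a common radius can be combined by Boolean connectives.

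\begin{lem}\label{quant}
Let $\theta(\bar x,\bar y)$ have a translation of radius $r$, let $m\ge|\bar x\bar y|$, and put $r'=2^{|\bar y|}r$. For each $r'$-table $\tau$ there is a finite disjunction $\Theta(\bar c,\bar y)$ of formulas
\[
\exists\bar c'\,\bigl(\delta(\bar c,\bar y,\bar c')\wedge\theta^{\tau'}(\bar c,\bar y,\bar c')\bigr),\qquad\delta\text{ quantifier-free},
\]
with the following property. If $\bar c$ is an $r'$-support of $\bar u$ with table $\tau$, then $A\models\Theta(\bar c,\bar b)$ if and only if $\Delta A\models\theta(\bar u,\bar w)$ for some lift $\bar w$ of $\bar b$.
\end{lem}
\begin{proof}
Every such $\bar u\bar w$ has an $r'$-support $\bar c\bar b\bar c'$, where the length of $\bar c'$ is fixed in advance. Take one disjunct for each $r'$-table that arises from $\tau$ in this way in some structure. Let $\delta$ be its complete atomic diagram, and $\tau'$ the induced $r$-table. The ``if'' direction is then immediate.

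Conversely, suppose that a disjunct holds, and compare with a structure in which its table arose. The two tuples assigned to $\bar x$ have the same $r'$-table with respect to the enlarged supports, because $\delta$ holds and linking is determined within the original supports. Apply Lemma \ref{ext} once for each variable of $\bar y$, halving the radius each time. This gives a lift $\bar w$ for which the enlarged tuple is an $r$-support of $\bar u\bar w$ with table $\tau'$. So $\theta(\bar u,\bar w)$ holds.
\end{proof}
In particular, the formulas $\exists\bar y\,\Theta$ form a translation of $\exists\bar y\,\theta$.

\medskip
\noindent{\bf Step 3.} Simplifying the innermost quantifiers. A \emph{matrix} with \emph{parameters} $\bar x$ and \emph{unknowns} $\bar y$ is a formula
\[
\mu(\bar x,\bar y)=\alpha\wedge\neg\gamma_1\wedge\dots\wedge\neg\gamma_n,
\]
where $\alpha$ is a conjunction of binary atoms and unary conditions, and the $\gamma_i$ are queries. A query is \emph{separated} if no unknown is connected in its graph to a different variable from $\bar x\bar y$. The \emph{weight} of $\mu$ is $0$ if all the $\gamma_i$ are separated. Otherwise it is one more than the largest number of binary atoms in a $\gamma_i$ that is not separated. Atoms inside unary conditions are not counted.

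\begin{lem}\label{weight}
Let $\mu$ be a matrix. Suppose that $m\ge|\bar x\bar y|$, and that $r$ and $s$ are at least the number of binary atoms in $\mu$. For each $r$-table $\tau$ there are a matrix $\mu'(\bar c,\bar y)$ and a formula $L(\bar c,\bar y)$ with the following properties.
\begin{enumerate}
\item If $\bar c$ is an $r$-support of $\bar u$ with table $\tau$, then $A\models(L\wedge\mu')(\bar c,\bar b)$ if and only if $\Delta A\models\mu(\bar u,\bar w)$ for some lift $\bar w$ of $\bar b$.
\item $L$ is a positive Boolean combination of equalities, each involving a variable of $\bar c$. It is $\top$ if $\bar x$ is empty.
\item The weight of $\mu'$ is less than that of $\mu$, or both weights are $0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\bar u=((a_i,g_i))_i$. In formulas evaluated in $A$, read $x_i$ as an entry of $\bar c$ equal to $a_i$. We keep $\alpha$ as the positive part of $\mu'$, so we may assume that $A\models\alpha(\bar a,\bar b)$.

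Let $V$ be the image of a path in $\alpha$ or in some $\gamma_l$. Then $V$ links $g_i,g_j$ exactly when it contains one of the sets listed for $i,j$ in $\tau$. This is a positive combination of equalities between variables of the path and entries of $\bar c$; call it a \emph{table condition}. By ($*$), some lift of $\bar b$ satisfies $\alpha(\bar u,\bar y)$ if and only if the table conditions hold for all simple paths of $\alpha$ between parameters. Let $L$ be their conjunction, and assume that it holds.

We now choose a particular lift. For each wall $C$, delete from the graph of $\alpha$ the atoms with image in $C$. Give the value $g_i(C)$ to the component containing $x_i$. Give the components without parameters pairwise distinct values, different from all the $g_i(C)$. This defines a label $g_p$ for each variable $p$ in $\bar x\bar y$, and so a lift $\bar w$ satisfying $\alpha$.

Any other lift satisfying $\alpha$ is obtained from $\bar w$ by applying, at each wall $C$, a map $[m]\to[m]$ that fixes the $g_i(C)$. These maps together give an endomorphism of $\Delta A$ that fixes $\bar u$ and commutes with the projection. It therefore preserves queries. So some lift satisfies $\mu$ if and only if $\bar w$ does.

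For a set $V$ of edges, let $\alpha_V$ be the graph of $\alpha$ with only the atoms whose images are in $V$. We claim that, for an unknown $y$ and another variable $p$ in $\bar x\bar y$, the set $V$ links $g_y,g_p$ if and only if
\begin{itemize}
\item[(a)] $y$ and $p$ are connected in $\alpha_V$; or
\item[(b)] $y$ and $p$ are connected in $\alpha_V$ to parameters $x_i$ and $x_j$ respectively, and $V$ links $g_i,g_j$.
\end{itemize}
A wall disjoint from $V$ deletes no atom of $\alpha_V$, so $V$ links the labels of any two variables connected in $\alpha_V$. This proves sufficiency. It also proves necessity when both $y$ and $p$ are connected in $\alpha_V$ to parameters. In the remaining case, let $C$ consist of the images of atoms of $\alpha$ that are not in $V$. This is a wall disjoint from $V$, and deleting it leaves exactly $\alpha_V$. So $g_y(C)\ne g_p(C)$ unless (a) holds. This proves the claim.

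Let $\gamma=\exists\bar z\,\eta$ be one of the $\gamma_l$. By ($*$), it holds at $\bar u\bar w$ if and only if $A\models\exists\bar z\,(\eta\wedge\lambda)$, where $\lambda$ has one conjunct for each simple path of $\eta$ between distinct variables of $\bar x\bar y$. For a path between parameters, the conjunct is a table condition. For a path starting at an unknown, it is ``(a) or (b)''. This is a positive combination of table conditions and \emph{coincidences} $p=p'\wedge q=q'$, where $R(p,q)$ is an atom on the path and $R(p',q')$ is an atom of $\alpha$. Putting $\lambda$ in disjunctive normal form replaces $\gamma$ by finitely many queries.

If $\gamma$ is separated, only paths between parameters occur. They avoid the components containing unknowns, so the new queries are separated. If $\gamma$ is not separated, some path starts at an unknown. Both (a) and (b) connect that unknown to a different variable in $\alpha_V$, which requires at least one atom. So each new query contains a coincidence. In the presence of $\alpha$, the corresponding atom $R(p,q)$ of $\eta$ is redundant, and we delete it. Each new query then has fewer binary atoms than $\gamma$. (If $\gamma$ has none, there are no new queries.)

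Let $\mu'$ be the conjunction of $\alpha$ with the negations of all the new queries.
\end{proof}

\noindent{\bf Step 4.} Iteration. A formula has \emph{level $1$} if it is a Boolean combination of formulas $\exists\bar y\,\mu$, where $\mu$ is a matrix with unknowns $\bar y$. It has \emph{level $d+1$} if it is a Boolean combination of formulas $\exists\bar y\,\theta$ with $\theta$ of level $d$. Its \emph{weight} is the largest weight of its innermost matrices. Empty blocks $\bar y$ are allowed, so quantifier-free formulas can be written at any level with weight $0$. Every first-order formula can be written at some level.

\begin{proof}[Proof of Theorem \ref{pres}]
We need two observations. The first is that, for large enough $s$ and $m$, a formula of level $d$ and positive weight has a translation by formulas of level $d$ and smaller weight. At level $1$, use Lemma \ref{weight}. Put $L$ in disjunctive normal form, eliminate each equality $y=c_i$ by substitution, and move equalities between parameters outside the quantifier. Substituting a parameter for an unknown keeps separated queries separated and adds no atoms, so it does not raise the weight. At higher levels use Lemma \ref{quant}.

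The second observation concerns weight $0$. A separated query is equivalent to the conjunction of a query in the parameters alone with unary conditions on the unknowns. So if $\mu$ has weight $0$, distributing shows that $\exists\bar y\,\mu$ is equivalent to a Boolean combination of queries. Moreover, an existential block applied to a Boolean combination of queries can be written at level $1$: pass to disjunctive normal form, absorb the quantifiers of the positive queries, and eliminate their equalities as above. Hence a formula of level $d+1$ and weight $0$ is equivalent to one of level $d$.

Now let $\varphi(\bar x)$ be stable, and write it as $\exists\bar y\,\theta$ with $\theta$ of level $d$. For any $s$ and $m$, we have $A\models\varphi(\bar a)$ if and only if, for some $\bar b$, some lift of $\bar a\bar b$ satisfies $\theta$ in $\Delta A$. If $\theta$ has positive weight, use the first observation and Lemma \ref{quant}, with the empty tuple in place of $\bar u$ and with $\bar x\bar y$ as the block. This gives an expression for $\varphi$ on finite structures with the same form and level, but smaller weight. If the weight is $0$ and $d>1$, lower the level by the second observation. The pair (level, weight) decreases lexicographically, so we reach level $1$ and weight $0$.

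At this point $\theta$ is a Boolean combination of queries. So $\varphi$ agrees with a disjunction of formulas
\[
\exists\bar y\,(\bar x=\bar y'\wedge\mu(\bar y)),
\]
where $\mu$ is a matrix without parameters and $\bar y'$ is a tuple of variables from $\bar y$. By stability and Lemma \ref{weight}, we may replace all the $\mu$ simultaneously by the corresponding $\mu'$. Repeat until every weight is $0$. The negation of a separated query without parameters is a disjunction of unary conditions, so the result is a UN formula.
\end{proof}

\section{Main argument}
We first show that every unstable construct can imitate $\Fix$, modulo a definable equivalence relation. We know almost nothing about the construct, so its arguments must be chosen to give an argument structure of a very restricted shape in every model.

A \emph{blow-up} of $A$ is a structure $X$ with a surjection $\pi\colon X\to A$ along which all relations are pulled back. Let $F$ be a set of edges of $A$. An \emph{$F$-inflation} of $A$ is a structure $X$ with a map $\pi\colon X\to A$ and an equivalence relation $\approx$, each class of which is mapped onto $A$. Its unary relations are pulled back, and $R(x,y)$ holds exactly when $e=(R,\pi x,\pi y)$ is an edge and either $e\notin F$ or $x\approx y$. Blow-ups and inflations may be infinite.

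\begin{lem}\label{gadget}
Let $\psi(x)$ be first-order and not stable. There are a finite structure $A$, a point $a\in A$ and a set $F$ of edges with the following property. If an $F$-inflation of $A$ has a point over $a$ at which $\psi$ takes the same value as at $a$, then it has only one $\approx$-class.
\end{lem}
\begin{proof}
Let $q$ exceed the quantifier rank of $\psi$. By an Ehrenfeucht--Fra\"\i ss\'e argument, the value of $\psi$ over a given point in a blow-up depends only on the sizes of the fibres, truncated at $q$.

Suppose first that this value is not constant, for some finite $A_0$ and some $a_0\in A_0$. Among the size vectors in $[q]^{A_0}$ whose value differs from that of $(q,\dots,q)$, choose a maximal one. Let $A$ be the corresponding blow-up, let $a$ lie over $a_0$, and let $F=\varnothing$. An inflation of $A$ is a blow-up of $A_0$ with fibres at least as large. If it gives the same value, then by maximality no fibre of size less than $q$ has grown. So some point of $A$ has only one preimage, and there is only one class.

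Now suppose that blowing up a finite structure never changes the value of $\psi$. Let $A_0,F_0,a_0$ witness instability, and let $v(n)$ be the value over $a_0$ in $A_0[F_0,n]$. Then $v$ is not constant, while another Ehrenfeucht--Fra\"\i ss\'e argument gives $v(n)=v(q)$ for $n\ge q$.

An $F_0$-inflation with $n$ classes is a blow-up of $A_0[F_0,n]$, so it gives the value $v(n)$. One with infinitely many classes gives $v(q)$. To see this, sort the classes by their truncated size vectors, and keep only $q$ of each sort that has more, including the class of the point considered. This preserves the value and leaves a finite number of classes, at least $q$.

Let $k$ be largest with $v(k)\ne v(q)$. Put $A=A_0[F_0,k]$, let $a$ lie over $a_0$, and let $F$ consist of the edges over $F_0$. An $F$-inflation of $A$ with $\kappa$ classes is an $F_0$-inflation of $A_0$ with $k\kappa$ classes. It gives the value $v(k)$ only if $\kappa=1$.
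\end{proof}

\begin{pro}\label{unstable}
If $\varphi$ is a local construct that is not stable, then $\CPDL(\varphi)$ and $\DCPDL(\varphi)$ are highly undecidable.
\end{pro}
\begin{proof}
The test $\psi$ of $\varphi$ is not stable: if stability fails at a pair $(a,b)$, interpret the new symbol $P$ as $\{b\}$. Take $A,a,F$ from Lemma \ref{gadget}.

We use atomic programs $\pD,\pN_0,\pE_0,\pS_0,\pW_0$ and a variable $Q_c$ for each $c\in A$. Let $\pU$ be the iterate of the union of these five programs and their converses. Put
\[
\pI=(\pD\cup\pD^-)^*,\qquad \pX=\pI\comp\pX_0\comp\pI\quad(\pX=\pN,\pE,\pS,\pW),\qquad \pJ=(\pI\cup p\cup p^-)^*,
\]
where $p$ is the union of the five words \eqref{five}. In every model, $\pI\subseteq\pJ\subseteq\pU$ are equivalence relations. For an edge $e$ of $A$, let $p_e$ be $\pI$ if $e\in F$ and $\pJ$ otherwise. Apply $\psi$ to the arguments
\begin{equation}\label{args}
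p_R=\bigcup_{e=(R,c,d)}Q_c?\comp p_e\comp Q_d?,\qquad \alpha_P=\bigvee_{c\in P^A}Q_c .
\end{equation}
Let $\Psi$ say that the result is the value of $\psi$ at $a$ in $A$. Define
\[
\Gamma=[\pU]\Bigl(\text{exactly one }Q_c\ \wedge\ \bigwedge_c\langle\pI\rangle Q_c\ \wedge\ \bigwedge_{\pX}\langle\pX\rangle\top\ \wedge\ (Q_a\to\Psi)\Bigr).
\]

Suppose that $\Gamma$ holds at $z$. Each $\pJ$-class inside $\pU(z)$ is a disjoint summand of the argument structure, and is an $F$-inflation of $A$ with equivalence relation $\pI$. By locality and Lemma \ref{gadget}, it is a single $\pI$-class. Thus the five words are contained in the identity on the set of $\pI$-classes inside $\pU(z)$. So $\pN$ and $\pE$ induce commuting bijections of this set, which gives (G1).

For (G2), take the states $H\times A$, with $Q_c$ true on $H\times\{c\}$. Let $\pD$ permute each copy of $A$ cyclically, and let the other atomic programs make unit steps in $H$. Then $\pJ=\pI$, and the argument structure is a disjoint union of copies of $A$. So $\Gamma$ holds, and Lemma \ref{grid} applies to both logics.
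\end{proof}

We turn to stable constructs. Call a UN formula in one or two free variables \emph{connected} if it is a disjunction of queries of the following kind. The graph is connected and contains the free variables, and each unary condition is an atom $P(z)$ or the negation of a connected formula in $z$. Connected formulas are local.

\begin{lem}\label{conn}
A local stable construct agrees on finite structures with a connected formula. For each connected formula $\chi$ there are a modal construct $\chi^\circ$ and a number $r$ such that $\chi$ and $\chi^\circ$ have the same value, or the same outcomes, at every point whose ball of radius $r$ is a tree.
\end{lem}
\begin{proof}
Write the UN formula supplied by Theorem \ref{pres} as a disjunction of queries whose unary conditions are atoms or negations of formulas of the same form. Working outwards, replace each component of a query that has no free variable by $\top$ if it has a finite model, and by $\bot$ otherwise. Let $Z$ be a disjoint union of finite models of the components replaced by $\top$. The replacements are correct in $A\sqcup Z$ for every finite $A$.

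A disjunct in which $x$ and $y$ lie in different components has no finite model. Otherwise the construct would relate points in different summands of a disjoint union. Drop these disjuncts. The resulting connected formula agrees with the construct on every $A\sqcup Z$, and hence on $A$ by locality.

For the second statement, use induction on the nesting of negations. A match of a connected query stays within bounded distance of $x$. If a large enough ball is a tree, the images of the binary atoms also form a tree. So we may replace the query by the disjunction of those of its quotients that are trees, after eliminating equalities and repeated atoms. A tree-shaped query is modal: compose atoms and converses along the path from $x$ to $y$, and describe the side branches by nested diamonds.
\end{proof}

For a set $F$ of edges of $A$ and a function $f\colon Y\to Y$, let $A\langle F,f\rangle$ be the following structure on $A\times Y$. Unary relations are inherited from $A$. An edge $(R,a,b)$ gives $R$-edges from $(a,i)$ to $(b,f(i))$ if it is in $F$, and from $(a,i)$ to $(b,i)$ otherwise. When $Y$ has two points and $f$ exchanges them, we call this a \emph{double cover}.

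\begin{lem}\label{twist}
Let $\varphi$ be a local stable construct that agrees on finite structures with no modal construct, and let $\psi$ be its test. There are a finite structure $B$, a point $b\in B$ and a set $F'$ of edges with the following property. Let $f\colon Y\to Y$ be surjective. If a blow-up of $B\langle F',f\rangle$ has a point over $(b,i)$ at which $\psi$ takes the same value as at $b$, then $f(i)=i$.
\end{lem}
\begin{proof}
\emph{Some double cover changes $\psi$.} Suppose that $\varphi(A)$ were the projection of $\varphi(A')$ for every double cover $A'$ of every finite $A$. Modal constructs have this property. Take one double cover for each edge $e$ of $A$ in turn, twisting the edges over $e$. A cycle in the resulting structure projects to a closed walk without backtracking that uses each edge an even number of times. So the length of a shortest cycle at least doubles. By repetition we reach a finite cover in which all balls of a prescribed radius are trees, as in \cite{ott1}. Lemma \ref{conn} would then make $\varphi$ agree with one modal construct on all finite $A$.

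So the property fails. Interpreting $P$ by a singleton as before, we obtain a finite $A$, a set $F$ and a point $a$ such that the value of $\psi$ at $a$ differs from its value over $a$ in the double cover along $F$.

\emph{Passing to infinite structures.} The test $\psi$ is local and agrees on finite structures with a UN formula, hence with a connected formula $\chi$. Splitting each quantifier into cases according to the $A$-coordinate gives a connected formula $\theta(i)$, in the language of the graph of $f$, which says that $\chi$ holds at $(a,i)$ in $A\langle F,f\rangle$. We claim that $\theta(i)$ gives the value of $\psi$ over $(a,i)$ in every blow-up of $A\langle F,f\rangle$, finite or not.

We use a standard pruning argument. A ball in the graph of a function is a tree of finite height with at most one extra edge. Suppose that it is finitely coloured, and mark its centre and the ends of the extra edge. Work up from the leaves, keeping at each vertex at most $q$ branches of each rank-$q$ type. The result is finite and has the same first-order theory up to rank $q$.

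The values of $\psi$ and $\chi$ depend only on the part of the blow-up over a large ball around $i$. Truncate the fibres there, record their sizes as colours on the ball, and prune. For large $q$ this gives a finite structure in which both values are unchanged, so they are equal. Finally, $\chi$ is unaffected by blow-ups, by the argument with projections and sections given after Theorem \ref{pres}. The claim follows.

\emph{An extremal function.} Choose $r$ at least as large as the locality radius of $\theta$, the number given for $\theta$ by Lemma \ref{conn}, and the modal depth of $\theta^\circ$. Call $(f,i)$ \emph{full} if every point at distance less than $r$ from $i$ has a preimage. Any two full pairs are two-way bisimilar to depth $r$, so $\theta^\circ$ has a single value on them. Call a full pair \emph{exceptional} if $\theta$ takes the other value.

Exceptional pairs exist, since $\theta$ distinguishes the cycles of lengths one and two. In an exceptional pair, the ball of radius $r$ contains a cycle, which must be the cycle at the end of the forward orbit of $i$. So this orbit has at most $3r+1$ points. Choose an exceptional pair $(g,o)$, with $g\colon G\to G$, whose orbit is as large as possible. The ball of radius $3r+1$ around $o$ is closed under $g$. By pruning it with $q$ large, we may assume that $G$ is finite.

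Let $u_0$ lie on the cycle in the orbit of $o$. Put $B=A\langle F,g\rangle$ and $b=(a,o)$. Let $F'$ consist of the edges over $F$ that start in $A\times\{u_0\}$. Then $B\langle F',f\rangle=A\langle F,g'\rangle$, where
\[
g'(u,i)=(g(u),i)\quad(u\ne u_0),\qquad g'(u_0,i)=(g(u_0),f(i)).
\]
As $f$ is surjective, $(g',(o,i))$ is full. The orbit of $(o,i)$ projects onto that of $o$, and contains both $(u_0,i)$ and $(u_0,f(i))$. If $f(i)\ne i$ it is strictly larger, so the pair is not exceptional. By the claim, the value of $\psi$ over $(b,i)$ then differs from its value at $b$.
\end{proof}

\begin{thm}\label{main}
For a local first-order construct $\varphi$, exactly one of the following holds.
\begin{enumerate}
\item On finite structures, $\varphi$ agrees with a modal construct $\chi$. The logics $\CPDL(\chi)$ and $\DCPDL(\chi)$ are decidable.
\item On finite structures, $\varphi$ agrees with a connected UN construct $\chi$, but with no modal construct. The logic $\CPDL(\chi)$ is decidable, and $\DCPDL(\varphi)$ is highly undecidable.
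\item On finite structures, $\varphi$ agrees with no UN construct. The logics $\CPDL(\varphi)$ and $\DCPDL(\varphi)$ are highly undecidable.
\end{enumerate}
\end{thm}
\begin{proof}
The cases are exclusive, and are exhaustive by Theorem \ref{pres} and Lemma \ref{conn}. The decidability statements were recalled in Section 2. In case (3), the construct is not stable by Theorem \ref{pres}, and Proposition \ref{unstable} applies. It remains to find a grid in $\DCPDL(\varphi)$ in case (2).

Take $B,b,F'$ from Lemma \ref{twist}. We use atomic programs $\pD,\pN,\pE,\pS,\pW$, and variables $Z$ and $Q_c$ for $c\in B$. Let $\pU$ be the iterate of the union of these programs and their converses, and let $\pI=\Skip$. For each of the five words $w$ in \eqref{five}, form the arguments \eqref{args} for the structure $B$, now with
\[
p_e=\pD\comp w\comp\pD^-\quad(e\in F'),\qquad p_e=\pD\comp\pD^-\quad(e\notin F').
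\]
Let $\Psi_w$ say that the test $\psi$, applied to these arguments, takes its value at $b$ in $B$. Let $\Gamma=Z\wedge[\pU]\beta$, where $\beta$ says that exactly one of $Z$ and the $Q_c$ holds, and that
\[
\neg Z\to\langle\pD\rangle Z,\qquad
Z\to\bigwedge_c\langle\pD^-\rangle Q_c\wedge\bigwedge_{\pX}\langle\pX\rangle Z\wedge\bigwedge_w\langle w^-\rangle Z,\qquad
Q_b\to\bigwedge_w\Psi_w .
\]
Here $\pX$ again ranges over $\pN,\pE,\pS,\pW$.

Suppose that $\Gamma$ holds at $z$, and let $Y$ be the set of $Z$-states in $\pU(z)$. Each $w$ is a surjective function on $Y$. The other states of $\pU(z)$ form a disjoint summand of the argument structure for $w$. Sending a $Q_c$-state with $\pD$-outcome $i$ to $(c,i)$ makes this summand a blow-up of $B\langle F',w\rangle$. By Lemma \ref{twist}, each $w$ is the identity on $Y$. This gives (G1), with singletons as the sets $G_{i,j}$.

For (G2), take the states $H\times(B\sqcup\{*\})$, with $Z$ true over $*$ and $Q_c$ true over $c$. Let $\pD$ send $(h,c)$ to $(h,*)$, and let the other programs make unit steps in $H$. Each argument structure consists of copies of $B$ and isolated points, so $\Gamma$ holds at the $Z$-state over the origin.
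\end{proof}

Connected UN constructs are expressible in $\CPDL^+$, the decidable extension of \CPDL\ by conjunctive programs \cite{FFP,FF}. This gives the following maximality statement.

\begin{cor}
Let $\Phi$ be a set of local first-order constructs. If validity for $\CPDL(\Phi)$ is not $\Pi^1_1$-hard, then each of its propositions is equivalent on finite models to one of $\CPDL^+$. If validity for $\DCPDL(\Phi)$ is not $\Pi^1_1$-hard, then each of its propositions is equivalent on finite models to one of \DCPDL.
\end{cor}

For a large class of constructs there is no need to pass from $\varphi$ to $\chi$.

\begin{cor}
Let $\varphi$ be a local construct in the guarded negation fragment. Then $\CPDL(\varphi)$ is decidable if $\varphi$ is equivalent to a UN formula, and is highly undecidable otherwise. Similarly, $\DCPDL(\varphi)$ is decidable if $\varphi$ is equivalent to a modal construct, and is highly undecidable otherwise.
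\end{cor}
\begin{proof}
The guarded negation fragment contains the UN formulas, permits unary negation, and has the finite model property \cite{BtCS}. So if $\varphi$ agrees with a UN construct on finite structures, their tests agree on all structures. Taking $P$ to be a singleton, so do the constructs.
\end{proof}

\section{Well structured programs}
Call a structure \emph{deterministic} if its binary relations are partial functions. A construct is \emph{forward} if, on deterministic structures, its value or outcome at a point is the same as in the substructure generated by that point. For $\varphi(x,y)$ we also require that it define a partial function there.

Bogaerts, ten Cate, McLean and Van den Bussche \cite{BtCMV} showed that the forward constructs are generated by composition, antidomain, preferential union and intersection. So the logics $\SDPDL(\varphi)$ lie between \SDPDL\ and its extension by intersection, which is the logic of \cite{GJ}. We show that none has intermediate behaviour.

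\begin{thm}\label{strict}
Let $\varphi$ be a forward first-order construct. Either $\varphi$ is defined on all deterministic structures by a \texttt{while}-free expression of \SDPDL, so that $\SDPDL(\varphi)$ is decidable, or $\SDPDL(\varphi)$ is highly undecidable.
\end{thm}
\begin{proof}
The \emph{$r$-cone} of a point consists of the points reachable from it in at most $r$ steps, together with the edges leaving the points reachable in fewer than $r$ steps. By compactness \cite[Lemma 5.1]{BtCMV}, there is $r$ such that $\varphi$ and its test $\psi$ depend only on the $r$-cone. There are finitely many $r$-cones up to isomorphism. Let $\psi^\circ$ denote the value of $\psi$ at the root of the tree unravelling. We write $xu$ for the outcome of a deterministic program $u$ at $x$.

Suppose that $\psi=\psi^\circ$ everywhere. The unravelling to depth $r$ is described by the propositions $\langle u\rangle\top$ and $\langle u\rangle P$, for words $u$ of length at most $r$. So $\psi$ is definable. If $\varphi$ is a program construct, then on each such tree it is undefined or returns the end of some word $u$. Interpreting the new symbol $P$ first as everything, and then as $\{xu\}$, shows that $\varphi$ does the same at every point $x$ with that unravelling. So $\varphi$ is defined by a finite case distinction.

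Otherwise, choose an $r$-cone $G$, with root $o$, on which $\psi\ne\psi^\circ$ and which has as many points as possible. Fix a spanning tree of shortest directed paths from $o$, and let $v_b$ be the word along the tree path to $b$. Since $G$ is not its own unravelling, some edge $e=(R_0,c,d)$ lies outside this tree.

Use the binary symbols as atomic programs, together with $\pN_0,\pE_0,\pS_0,\pW_0$ and variables $Q_b$ for $b\in G$. Put
\[
\pX=\pX_0\comp v_d\quad(\pX=\pN,\pE,\pS,\pW),\qquad
\pI=\texttt{if}\ Q_o\ \texttt{then}\ v_d\ \texttt{else}\ \Skip .
\]
For a program $w$, let $R_0^w$ be $\texttt{if}\ Q_c\ \texttt{then}\ R_0\comp w\ \texttt{else}\ R_0$, and let $R^w=R$ for the other symbols. Extend this notation to words. Let $\Omega_w$ be the conjunction of the following statements.
\begin{itemize}
\item For each word $u$ of length at most $r$: if $u$ is undefined at $o$ in $G$, then $u^w$ is undefined; and if $ou=b$, then $u^w$ leads to a state satisfying $Q_b$ and no other $Q_{b'}$.
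\item The test $\psi$, applied to the programs $R^w$ and the propositions $\bigvee_{b\in P^G}Q_b$, takes its value at $o$ in $G$.
\end{itemize}

Suppose that $\Omega_w$ holds at $z$. The $r$-cone of $z$ in the argument structure has the same unravelling to depth $r$ as $G$, and the same value of $\psi$. So $\psi\ne\psi^\circ$ on it, and it has at most $|G|$ points. It therefore has exactly one $Q_b$-state for each $b$. The words $v_cR_0$ and $v_d$ have length at most $r$ and both lead to $d$. Since tree paths avoid $e$, we get $zv_cR_0w=zv_d$. If $\Omega_{\Skip}$ also holds at $z$, then $zv_cR_0=zv_d$, and so $w$ fixes $zv_d$.

Let $\Omega$ be the conjunction of the $\Omega_w$ for $w$ equal to $\Skip$, $\pN\pE\pS\pW$, $\pW\pE$ and $\pS\pN$. Define
\[
\Gamma=\Omega\wedge[\pI][\pN^*][\pE^*]\bigwedge_{u,\pX}\langle u\comp\pX_0\rangle\Omega,
\]
where $u$ ranges over the words of length at most two in $\pN,\pE,\pS,\pW$.

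If $\Gamma$ holds at $z$, then all the states $x_{i,j}=zv_d\pN^j\pE^i$ exist and are fixed by $\pI$. For each such state $x$, the four programs $w$ fix $x$, $x\pN\pE$ and $x\pN\pE\pS$. As in the square construction of \cite{GJ}, this gives
\[
x\pE=x\pN\pE\pS\pW\pE=x\pN\pE\pS,\qquad x\pE\pN=x\pN\pE\pS\pN=x\pN\pE .
\]
By induction on $i$ we have $x_{i,j}\pN=x_{i,j+1}$, which gives (G1).

For (G2), take $H\times G$ as a disjoint union of copies of $G$, with $Q_b$ true over $b$. Let each $\pX_0$ send $(h,d)$ to the root of the appropriate neighbouring copy. Then $R^w=R$ for all four programs $w$, so $\Omega$ holds at every root, and so does $\Gamma$. Lemma \ref{grid} completes the proof.
\end{proof}

We finish with three comments on the scope of Theorem \ref{main}. First, locality cannot be dropped. The test ``exactly one state satisfies $\alpha$'' is not stable, but its addition to \CPDL\ is decidable: guess the truth values of its occurrences, and express them using nominals and the universal modality \cite{SV}. Second, a construct $\varphi$ in case (1) or (2) may differ from $\chi$ on infinite structures, for example by incorporating an axiom of infinity. The decidability statements then concern $\chi$ only, and we do not determine whether they hold for $\varphi$. Third, we make no claim about finite validity for $\CPDL(\varphi)$ in case (2). That question includes finite satisfiability for \PDL\ with loops, for which see \cite{BSw}.

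\end{document}
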